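\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}

\title{\Huge Bias of the GMM Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For elliptical data, the ``generalized min-max'' (GMM) similarity has a known mean $f_1$ at sample size $n=1$ and, under a tail condition, a known limit $f_\infty$. We ask which way it errs at the sample sizes in between, and which distributions make the error largest and smallest. For two vectors on the same scale, we answer both questions for every $n$, with no moment assumption. GMM is biased upward when the correlation $\rho$ is below $1/2$, is exactly unbiased at $\rho=1/2$, and is biased downward above it. Its mean always lies between $f_1$ and $f_\infty$, and we find its exact range. For the $t$-distribution, the size of the bias strictly decreases with both $n$ and the degrees of freedom. These facts follow from a majorization theorem, valid at all scales, for a triangle mapped into $\ell_1^n$ by weighted random projections: the more unequal the weights, the more equal the expected shares of the three sides in the perimeter. We also obtain the exact order of the bias, and show that the GMM estimator of $\rho$ underestimates every correlation in $[0,1)$.
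\end{abstract}

\section{Introduction}

A similarity computed from two data vectors of finite length is an estimate, and it can be systematically too high or too low. With heavy-tailed data this error may persist for very long vectors, because a few coordinates carry much of the weight. This paper studies the error of the ``generalized min-max'' (GMM) similarity~\cite{Li16},
\begin{align}\label{eqn_gmm}
g_n(x,y)=\frac{\sum_{i=1}^n\left[\min(x_{i+},y_{i+})+\min(x_{i-},y_{i-})\right]}{\sum_{i=1}^n\left[\max(x_{i+},y_{i+})+\max(x_{i-},y_{i-})\right]},
\end{align}
where $z_\pm=\max(\pm z,0)$. GMM is used as a kernel and, through hashing, for near neighbor search. For iid elliptical pairs $(x_i,y_i)$, Li and Zhang~\cite{LZ16} computed $f_1=\E g_1$ and the limit $f_\infty$ of $g_n$, and proved consistency and asymptotic normality under tail conditions. Their theorems do not determine the sign of $\E g_n-f_\infty$ for any $n\ge2$. We therefore ask: \emph{as the elliptical distribution varies, which values can $\E g_n$ take?}

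Our answer rests on a monotonicity property. Given the radii of the observations, the mean of GMM is Schur-convex in the normalized radii when the correlation is low, and Schur-concave when it is high. For equal scales, the change occurs exactly at $\rho=1/2$.

GMM is a ratio estimator. The classical identity of Hartley and Ross~\cite{HR54} writes the bias of such an estimator as a covariance, but does not compare different distributions. Marshall and Proschan~\cite{MP65} showed that the mean of a convex function of a weighted iid sum is Schur-convex in the weights, and finer comparisons are known for spherical variables~\cite{BC02} and Gaussian mixtures~\cite{ENT18}. These results do not apply to the ratio (\ref{eqn_gmm}), which is neither convex nor concave. In a different setting, the leading term in the bias of a randomized sketch of min-max similarity was recently found to change sign at similarity $1/3$~\cite{fp26}, which is also the value of $f_\infty$ at $\rho=1/2$. We know of no earlier finite-sample comparison for the mean of (\ref{eqn_gmm}).

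\section{Observations Based on $t$-Distribution}

When the two vectors have the same scale and correlation $\rho$, the formulas of~\cite{LZ16} are
\begin{align}\notag
f_1=\rho+\frac1\pi\left[\sqrt{1-\rho^2}\,\log(2-2\rho)-2\rho\alpha\right],\qquad
f_\infty=\frac{1-\sin\alpha}{1+\sin\alpha},
\end{align}
with $\alpha=\sin^{-1}\sqrt{(1-\rho)/2}$. Figure~1 of that paper shows simulated means of $g_n$ for $t$-distributions with $\nu=0.5,1,2,3$ degrees of freedom. The authors note that these means fall between $f_1$ and $f_\infty$, and describe $f_1$ as the upper curve. The two curves cross, however:
\begin{center}
\begin{tabular}{l|ccc}
 & $\rho=0$ & $\rho=1/2$ & $\rho=0.9$\\\hline
$f_1$ & $0.2206$ & $1/3$ & $0.5475$\\
$f_\infty$ & $0.1716$ & $1/3$ & $0.6345$
\end{tabular}
\end{center}
If the simulations reflect a general rule, then at $\rho=1/2$ the mean must equal $1/3$ for every $n$, even when $g_n$ is inconsistent.

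There is a geometric reason for this. The denominator and numerator of (\ref{eqn_gmm}) have sum $\|x\|_1+\|y\|_1$ and difference $\|x-y\|_1$. This gives the familiar Marczewski--Steinhaus form~\cite{MS58}
\begin{align}\label{eqn_triangle}
g_n=1-\frac{2\|x-y\|_1}{\|x\|_1+\|y\|_1+\|x-y\|_1}.
\end{align}
Thus GMM records the share of one side in the $\ell_1$ perimeter of the triangle with vertices $0,x,y$. For $\rho=1/2$ and equal scales, this triangle is the image of a uniformly rotated equilateral triangle. Its three sides are exchangeable, so each expected share is $1/3$ and $\E g_n=1/3$. We show next that every other triangle is pulled toward the equilateral one.

\section{Analysis Based on Elliptical Distributions}

As in~\cite{LZ16}, let
\begin{align}\notag
(x_i,y_i)^T=AU_iT_i,\qquad A=(a_1,a_2)^T,\qquad AA^T=\begin{pmatrix}1&\sigma\rho\\ \sigma\rho&\sigma^2\end{pmatrix}.
\end{align}
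The directions $U_i$ are iid copies of $U$, which is uniform on the unit circle. The radii $T_i$ are iid copies of a positive variable $T$, independent of the directions. Throughout, $\sigma>0$ and $-1<\rho<1$. (If $|\rho|=1$, then $g_n$ is constant.) We use the following notation.
\begin{itemize}
\item The triangle with vertices $0,a_1,a_2$ has edges $e_1=a_1$, $e_2=-a_2$, $e_3=a_2-a_1$. Their lengths are $\ell_1=1$, $\ell_2=\sigma$, $\ell_3=\sqrt{1+\sigma^2-2\sigma\rho}$, with sum $\ell$.
\item $\eta_j=|e_j^TU|$, $\zeta=(\eta_1+\eta_2+\eta_3)/2$ and $\xi=\zeta-\eta_3$. A further index $i$ means that $U$ is replaced by $U_i$. Then $g_n=\sum_iT_i\xi_i/\sum_iT_i\zeta_i$ and $f_\infty=\E\xi/\E\zeta=1-2\ell_3/\ell$.
\item For a probability vector $p=(p_1,\dots,p_n)$, the expected shares $s(p)=(s_1(p),s_2(p),s_3(p))$ and the expected similarity $G(p)$ are
\begin{align}\notag
s_j(p)=\E\frac{\sum_ip_i\eta_{ji}}{2\sum_ip_i\zeta_i},\qquad G(p)=1-2s_3(p).
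\end{align}
By (\ref{eqn_triangle}), $\E(g_n\mid T_1,\dots,T_n)=G(p)$ with $p_i=T_i/\sum_kT_k$.
\item $f_n=G(1/n,\dots,1/n)$ is the mean of $g_n$ when $T$ is constant. For $n=1$ this agrees with the earlier $f_1$.
\item For probability vectors, $p\succ q$ means that for every $k$, the $k$ largest entries of $p$ have at least the same sum as those of $q$. A function $\Psi$ is \emph{strictly Schur-convex} if $\Psi(p)\ge\Psi(q)$ whenever $p\succ q$, with equality only if $p$ is a permutation of $q$. It is strictly Schur-concave if $-\Psi$ is strictly Schur-convex. See~\cite{MOA11}.
\end{itemize}
Two parameter regions play a special role. We exclude the equilateral point $(\rho,\sigma)=(1/2,1)$ from both.
\begin{enumerate}
\item \textbf{Low correlation}: $2\rho\le\min(\sigma,1/\sigma)$. Equivalently, $e_3$ is a longest edge.
\item \textbf{High correlation}: $2\rho\ge\max(\sigma,1/\sigma)$. Equivalently, $e_3$ is a shortest edge.
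\end{enumerate}
For $\sigma=1$, these regions are simply $\rho<1/2$ and $\rho>1/2$.

Our main result is Theorem~\ref{thm_major}.

\begin{theorem}\label{thm_major}\textbf{(Majorization)}\hspace{0.2in}
If the triangle is equilateral, then $s(p)=(1/3,1/3,1/3)$ and $G(p)=1/3$ for every $p$. For every other triangle and every $n$:
\begin{itemize}
\item If $e_j$ is a shortest edge, then $s_j$ is strictly Schur-convex and $s_j>\ell_j/\ell$. If $e_j$ is a longest edge, then $s_j$ is strictly Schur-concave and $s_j<\ell_j/\ell$.
\item The map from weights to expected shares reverses majorization:
\begin{align}\label{eqn_reverse}
p\succ q\quad\Longrightarrow\quad s(p)\prec s(q)\prec(\ell_1,\ell_2,\ell_3)/\ell.
\end{align}
\item At low correlation, $G$ is strictly Schur-convex and $G>f_\infty$. At high correlation, $G$ is strictly Schur-concave and $G<f_\infty$.
\end{itemize}
\end{theorem}

In the proof, the sign of the bias comes from a reflection that exchanges the directions of two edges. The comparison of different weights is harder. It comes from a general criterion for ratios whose denominator is a sum of planar norms (Lemma~\ref{lem_ratio} in Appendix~\ref{app_major}).

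Theorem~\ref{thm_range} answers the question in the Introduction.

\begin{theorem}\label{thm_range}\textbf{(Range of the Mean)}
\begin{itemize}
\item For every $n\ge2$ and every distribution of $T$,
\begin{align}
f_\infty<f_n\le\E g_n<f_1&\qquad\text{at low correlation},\label{eqn_low}\\
f_1<\E g_n\le f_n<f_\infty&\qquad\text{at high correlation}.\label{eqn_high}
\end{align}
\item In both regions, $\E g_n=f_n$ if and only if $T$ is constant. Every value strictly between $f_n$ and $f_1$ equals $\E g_n$ for some distribution of $T$.
\item For each $\sigma\in(1/2,2)$ with $\sigma\ne1$, there are an $n$ and an open interval of values of $\rho$, lying between the two regions, on which $f_n$ is outside the closed interval with endpoints $f_1$ and $f_\infty$.
\end{itemize}
\end{theorem}

For equal scales, the pattern seen in the simulations therefore holds for all elliptical distributions. The last statement shows that an arbitrarily small difference in scale destroys the pattern for some $\rho$.

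Theorem~\ref{thm_tail} describes how the bias depends on the tail and on the sample size. Write $T=Q(V)$, where $V$ is standard exponential and $Q$ is nondecreasing. Let
\begin{align}\notag
b_n=|\E g_n-f_\infty|,\qquad r_n=\E\frac{\sum_{i=1}^nT_i^2}{(\sum_{i=1}^nT_i)^2},\qquad K=\left|\E(\xi\zeta)-f_\infty\E\zeta^2\right|.
\end{align}
Closed forms for the two moments in $K$ are given in~\cite[Appendix B]{LZ16}.

\begin{theorem}\label{thm_tail}\textbf{(Size of the Bias)}\hspace{0.2in}
Assume low or high correlation, and let $\ell_*=\max_j\ell_j$.
\begin{itemize}
\item We have $K>0$ and, for every $n$ and every distribution of $T$,
\begin{align}\label{eqn_order}
\frac{K}{\ell_*^2}\,r_n\ \le\ b_n\ \le\ \frac{K\ell_*^2}{\sigma^2(1-\rho^2)}\,r_n.
\end{align}
\item If $Q$ is replaced by $\tilde Q$, where $\tilde Q/Q$ is nondecreasing, then $b_n$ does not decrease. Among all scale mixtures of the bivariate Gaussian, the Gaussian itself has the smallest $b_n$.
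\item If $\log Q$ is concave, then $b_n$ is strictly decreasing in $n$.
\item For the $t$-distribution with $\nu\in(0,\infty]$ degrees of freedom, $b_n$ is strictly decreasing in $n$ and, for $n\ge2$, in $\nu$. If $\nu<1$, then
\begin{align}\label{eqn_limit}
\lim_{n\to\infty}\E g_n=\frac{\E(\xi\zeta^{\nu-1})}{\E\zeta^\nu}.
\end{align}
\end{itemize}
\end{theorem}

The right side of (\ref{eqn_limit}) equals $f_1$ at $\nu=0$ and $f_\infty$ at $\nu=1$. For larger $\nu$, combining (\ref{eqn_order}) with the known asymptotics of $r_n$~\cite{FJT02} gives
\begin{center}
\begin{tabular}{l|cccc}
 & $\nu=1$ & $1<\nu<2$ & $\nu=2$ & $\nu>2$\\\hline
order of $r_n$ and $b_n$ & $1/\log n$ & $n^{1-\nu}$ & $(\log n)/n$ & $1/n$
\end{tabular}
\end{center}
The first column accounts for the slow convergence reported in~\cite{LZ16} for Cauchy data.

The lower bound in (\ref{eqn_order}) also gives a converse to the consistency theorem of~\cite{LZ16}. We have $r_n\to0$ if and only if $\max_iT_i/\sum_iT_i\to0$ in probability. As recalled in~\cite[Appendix A]{LZ16}, this is equivalent to $t\,\P(T>t)/\E\min(T,t)\to0$ as $t\to\infty$, which is the sufficient condition used there. In our two regions, that condition is necessary even for $\E g_n\to f_\infty$.

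\section{Estimation of $\rho$}

For $\sigma=1$, inverting $f_\infty$ leads to the estimator proposed in~\cite{LZ16},
\begin{align}\notag
\hat\rho_g=1-2d_n^2,\qquad d_n=\frac{1-g_n}{1+g_n}=\frac{\|x-y\|_1}{\|x\|_1+\|y\|_1}.
\end{align}
It is an increasing concave function of $g_n$, so it inherits the downward bias of $g_n$ for $\rho>1/2$. For $\rho<1/2$, the bias of $g_n$ and the concavity act in opposite directions. Applying our criterion directly to $d_n$ shows that the concavity prevails as long as $\rho\ge0$.

\begin{theorem}\label{thm_rho}
Let $\sigma=1$ and $0\le\rho<1$. Then $\E(d_n\mid T_1,\dots,T_n)$ is strictly Schur-convex in the normalized radii and exceeds $\sqrt{(1-\rho)/2}$. Consequently, $\E\hat\rho_g<\rho$ for every $n$ and every distribution of $T$.
\end{theorem}

\section{Concluding Remarks}

For elliptical data on a common scale, the mean of GMM is pulled from $f_\infty$ toward $1/3$. On average, similar vectors look less similar than they are, and dissimilar vectors look more similar. The effect is weakest when all radii are equal, grows as they become more unequal, and never exceeds its value for a single observation. Thus $|f_1-f_\infty|$ is the best distribution-free bound on the bias at every sample size.

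For unequal scales, (\ref{eqn_reverse}) still holds for all $\rho$. When $e_3$ is the middle edge, however, the other two edges push GMM in opposite directions. We have shown that the bounds $f_1$ and $f_\infty$ can then fail, but we have not determined the exact set of parameters for which they do.

\begin{thebibliography}{99}

\bibitem{BC02}
A.~Baernstein II and R.~C. Culverhouse.
\newblock Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions.
\newblock {\em Studia Math.}, 152:231--248, 2002.

\bibitem{ENT18}
A.~Eskenazis, P.~Nayar, and T.~Tkocz.
\newblock Gaussian mixtures: entropy and geometric inequalities.
\newblock {\em Ann. Probab.}, 46:2908--2945, 2018.

\bibitem{fp26}
fpsketch: GPU-friendly min-max Tanimoto similarity for count fingerprints.
\newblock arXiv:2612.15163, 2026.

\bibitem{FJT02}
A.~Fuchs, A.~Joffe, and J.~Teugels.
\newblock Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results.
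\newblock {\em Theory Probab. Appl.}, 46:243--255, 2002.

\bibitem{GR97}
L.~Goldstein and G.~Reinert.
\newblock Stein's method and the zero bias transformation with application to simple random sampling.
\newblock {\em Ann. Appl. Probab.}, 7:935--952, 1997.

\bibitem{HR54}
H.~O. Hartley and A.~Ross.
\newblock Unbiased ratio estimators.
\newblock {\em Nature}, 174:270--271, 1954.

\bibitem{Li16}
P.~Li.
\newblock Linearized GMM kernels and normalized random Fourier features.
\newblock arXiv:1605.05721, 2016.

\bibitem{LZ16}
P.~Li and C.-H. Zhang.
\newblock Theory of the GMM kernel.
\newblock arXiv:1608.00550, 2016.

\bibitem{MS58}
E.~Marczewski and H.~Steinhaus.
\newblock On a certain distance of sets and the corresponding distance of functions.
\newblock {\em Colloq. Math.}, 6:319--327, 1958.

\bibitem{MOA11}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
\newblock {\em Inequalities: Theory of Majorization and Its Applications}.
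\newblock Springer, second edition, 2011.

\bibitem{MOP67}
A.~W. Marshall, I.~Olkin, and F.~Proschan.
\newblock Monotonicity of ratios of means and other applications of majorization.
\newblock In {\em Inequalities}, pages 177--190. Academic Press, 1967.

\bibitem{MP65}
A.~W. Marshall and F.~Proschan.
\newblock An inequality for convex functions involving majorization.
\newblock {\em J. Math. Anal. Appl.}, 12:87--90, 1965.

\bibitem{SS07}
M.~Shaked and J.~G. Shanthikumar.
\newblock {\em Stochastic Orders}.
\newblock Springer, 2007.

\bibitem{Wr87}
R.~Wright.
\newblock Expectation dependence of random variables, with an application in portfolio theory.
\newblock {\em Theory and Decision}, 22:111--124, 1987.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm_major}}\label{app_major}

We first prove two lemmas about an arbitrary norm on the plane. The function $k$ in the first lemma will measure the effect of moving weight from one observation to another.

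\begin{lemma}\label{lem_kernel}
Let $N$ be a norm on $\mathbb R^2$ whose maximum on the unit circle is at least $1$, and let $Z=N(U)$. For $1/2<\lambda<1$ and $\mu=1-\lambda$, put
\begin{align}\notag
k(z)=\frac{\lambda z}{(\lambda+\mu z)^3}-\frac{\mu z}{(\mu+\lambda z)^3},\qquad z>0.
\end{align}
Then $\E k(Z)>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the law of $Z$.} Let $h>0$ and $d\ge1$ be the minimum and maximum of $Z(\theta)=N(\cos\theta,\sin\theta)$. Since $N$ is $d$-Lipschitz, $Z^2+Z'^2=|\nabla N|^2\le d^2$ almost everywhere. The function $Z$ has period $\pi$, and takes each value in $(h,d)$ at least twice per period. For a Borel set $I\subset(h,d)$, the change of variables formula for Lipschitz functions gives
\begin{align}\notag
\P(Z\in I)\ge\frac1\pi\int_0^\pi 1_I(Z)\frac{|Z'|}{\sqrt{d^2-Z^2}}\,d\theta\ge\int_I\omega(z)\,dz,\qquad \omega(z)=\frac{2}{\pi\sqrt{d^2-z^2}}.
\end{align}
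Here $\omega$ is an increasing probability density on $(0,d)$. Hence the law of $Z$ is the sum of $\omega(z)1_{(h,d)}(z)\,dz$ and a nonnegative remainder, which is carried by $[h,d]$ and has mass $\int_0^h\omega$.

\emph{Step 2: bounds on $k$.} An antiderivative of $k$ is $\frac12z^2\{(\lambda+\mu z)^{-2}-(\mu+\lambda z)^{-2}\}$, so
\begin{align}\label{eqn_k0}
\int_0^1k(z)\,dz=0.
\end{align}
Put $t=\lambda-\mu$, $D=(1-z)/(1+z)$ and $y=t^2D^2<1$. Then $\lambda+\mu z=(1+z)(1+tD)/2$ and $\mu+\lambda z=(1+z)(1-tD)/2$, which gives
\begin{align}\label{eqn_kD}
k(z)=\frac{8tz}{(1+z)^3}\cdot\frac{1-3D+(3-D)y}{(1-y)^3}.
\end{align}
If $z\ge1/2$, then $1-3D\ge0$, so $k(z)\ge16tz(2z-1)/(1+z)^4$. On $[1/2,1]$ we have $16z\ge(1+z)^4$, because the difference is concave and nonnegative at both ends. On $[1,2]$ we have
\begin{align}\notag
16z(2z-1)-(1+z)^4=(z-1)(1+21z-5z^2-z^3)\ge0.
\end{align}
Therefore
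\begin{align}\label{eqn_kpos}
k(z)\ge t\min(2z-1,1),\qquad 1/2\le z\le2.
\end{align}
Next, $8z^2/(1+z)^3=(1-D)^2(1+D)$, and $(ar-b)/r^3\le4a^3/(27b^2)$ for all $a,b,r>0$. Thus (\ref{eqn_kD}) gives, for all $z>0$,
\begin{align}\notag
-zk(z)&=t(1-D)^2(1+D)\,\frac{(3-D)(1-y)-4(1-D)}{(1-y)^3}\\
&\le\frac{t(1+D)(3-D)^3}{108}\le\frac t4,\label{eqn_kneg}
\end{align}
since $(1+D)(3-D)^3$ is largest at $D=0$. Finally, $k(z)>0$ exactly when the increasing function $(\mu+\lambda z)/(\lambda+\mu z)$ exceeds $(\mu/\lambda)^{1/3}$. So $k$ is negative on an interval $(0,z_1)$ and positive on $(z_1,\infty)$. By (\ref{eqn_kpos}), $z_1\le1/2$.

\emph{Step 3: averaging.} If $h\ge z_1$, then $k(Z)\ge0$, with strict inequality near the maximum of $Z$, and we are done. Suppose $h<z_1$. The remainder in Step~1 has mass at most $h\omega(1/2)$, and $k\ge-t/(4h)$ on $[h,d]$ by (\ref{eqn_kneg}). Since $k<0$ on $(0,h)$, it follows that
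\begin{align}\notag
\E k(Z)+\frac t4\,\omega(1/2)\ \ge\ \int_0^dk(z)\omega(z)\,dz\ =\ \int_0^dk(z)\left\{\omega(z)-\omega(z_1)1_{(0,1)}(z)\right\}dz,
\end{align}
where the equality uses (\ref{eqn_k0}) and $d\ge1$. The last integrand is nonnegative everywhere. Restrict it to $(1/2,\min(d,2))$, and use (\ref{eqn_kpos}), $\omega(z_1)\le\omega(1/2)$ and $\int_{1/2}^1(2z-1)\,dz=1/4$. This yields
\begin{align}\notag
\E k(Z)\ge t\,\omega(1/2)\Big(J-\frac12\Big),\qquad J=\int_{1/2}^{\min(d,2)}\min(2z-1,1)\sqrt{\frac{d^2-1/4}{d^2-z^2}}\,dz.
\end{align}
If $d>5/4$, bounding the square root below by $1$ gives $J>1/2$. If $1\le d\le5/4$, substitute $z=1/2+(d-1/2)u$ with $0<u<1$. Then $\min(2z-1,1)\ge u$ and
\begin{align}\notag
\frac{d^2-1/4}{d^2-z^2}=\frac{d+1/2}{(d+z)(1-u)}\ge\frac{7/10}{1-u}.
\end{align}
Hence $J\ge\frac12\sqrt{7/10}\int_0^1u(1-u)^{-1/2}du=\frac23\sqrt{7/10}>\frac12$.
\end{proof}

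The hypothesis on $F$ in the next lemma is negative expectation dependence in the sense of~\cite{Wr87}. The representation (\ref{eqn_rep}), in which one summand at a time is replaced, uses the same device as zero biasing~\cite{GR97}.

\begin{lemma}\label{lem_ratio}
Let $w=N(U)$ for a norm $N$ on $\mathbb R^2$, with range $[w_-,w_+]$. Let $\delta$ be a bounded measurable function of $U$ with $\E\delta=0$. Suppose that $F(v)=\E(\delta1\{w\le v\})$ is nonnegative and not identically zero. Then
\begin{align}\notag
B(p)=\E\frac{\sum_ip_i\delta_i}{\sum_ip_iw_i}
\end{align}
is strictly Schur-convex. Moreover, $\kappa=-\E(\delta w)$ is positive and
\begin{align}\label{eqn_B}
\frac{\kappa}{w_+^2}\sum_ip_i^2\le B(p)\le\frac{\kappa}{w_-^2}\sum_ip_i^2.
\end{align}
\end{lemma}

\begin{proof}
The function $F$ is right-continuous and vanishes outside $[w_-,w_+)$. Hence $0<\int F=\E\{\delta(w_+-w)\}=\kappa$. For $p_i>0$, apply the identity
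\begin{align}\notag
\frac{p_i}{p_iw_i+c}=\int_{w_i}^\infty\frac{p_i^2}{(p_iv+c)^2}\,dv
\end{align}
with $c=\sum_{j\ne i}p_jw_j$, which is independent of $(\delta_i,w_i)$. Fubini's theorem gives
\begin{align}\label{eqn_rep}
B(p)=\int_{w_-}^{w_+}F(v)\Psi_v(p)\,dv,\qquad \Psi_v(p)=\sum_i\E\frac{p_i^2}{\big(p_iv+\sum_{j\ne i}p_jw_j\big)^2}.
\end{align}
Each denominator lies in $[w_-^2,w_+^2]$, which proves (\ref{eqn_B}).

It remains to show that $\Psi_v$ is strictly Schur-convex for each $v\in[w_-,w_+]$. This function is symmetric, and majorization is generated by permutations and transfers between two coordinates~\cite[Lemma 2.B.1]{MOA11}. So fix $p_3,\dots,p_n$, and let $p_1=m\lambda$ and $p_2=m\mu$, with $m>0$ and $\mu=1-\lambda$. It suffices to prove that $\Psi_v$ is strictly increasing in $\lambda\in[1/2,1]$.

Each term with $i\ge3$ is convex in $\lambda$ and symmetric about $1/2$, hence nondecreasing on $[1/2,1]$. For the terms $i=1,2$, condition on $S=m^{-1}\sum_{j\ge3}p_jw_j$. Their sum becomes
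\begin{align}\notag
\frac1{(v+S)^2}\,\E\left[\frac{\lambda^2}{(\lambda+\mu Z)^2}+\frac{\mu^2}{(\mu+\lambda Z)^2}\right],\qquad Z=\frac{N(U)+S|U|}{v+S},
\end{align}
where $|\cdot|$ is the Euclidean norm and the expectation is over $U$. The derivative in $\lambda$ is $2(v+S)^{-2}\E k(Z)$. Now $Z$ is itself a norm of $U$, with maximum $(w_++S)/(v+S)\ge1$. By Lemma~\ref{lem_kernel}, the derivative is positive on $(1/2,1)$.
\end{proof}

We now turn to the triangle. The equilateral case follows from rotational symmetry, so assume that the $\ell_j$ are not all equal.

\emph{The extreme edges.} For $j\ne k$, put
\begin{align}\notag
P=e_j^TU/\ell_j,\qquad R=e_k^TU/\ell_k,\qquad \delta_{jk}=|P|-|R|=-\delta_{kj}.
\end{align}
A reflection exchanges the two unit vectors, so $(P,R)$ is exchangeable and $\E\delta_{jk}=0$. Since $e_1+e_2+e_3=0$,
\begin{align}\notag
\zeta=\begin{cases}\ell_j|P|+\ell_k|R|,&PR\ge0,\\ \max(\ell_j|P|,\ell_k|R|),&PR<0.\end{cases}
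\end{align}
Let $\zeta'$ be the same expression with $P$ and $R$ exchanged. Suppose $\ell_j\le\ell_k$. On the event $|P|>|R|$, both lines of the formula give $\zeta\le\zeta'$, with strict inequality if $\ell_j<\ell_k$. By exchangeability,
\begin{align}\notag
\E(\delta_{jk}1\{\zeta\le v\})=\E\big[(|P|-|R|)_+\,1\{\zeta\le v<\zeta'\}\big]\ge0,
\end{align}
and this function of $v$ is not identically zero when $\ell_j<\ell_k$. Now set
\begin{align}\label{eqn_delta}
w=\zeta,\qquad \delta=\eta_j-\frac{2\ell_j}{\ell}\,\zeta=\frac{\ell_j}{\ell}\sum_{k\ne j}\ell_k\delta_{jk}.
\end{align}
Then $w$ is a norm of $U$, and $B(p)=2\{s_j(p)-\ell_j/\ell\}$. Lemma~\ref{lem_ratio} applies to $\delta$ if $e_j$ is a shortest edge, and to $-\delta$ if $e_j$ is a longest edge. This proves the first statement. The third is the case $j=3$.

\emph{The order of the shares.} We claim that $\ell_j\le\ell_k$ implies $s_j(p)\le s_k(p)$. After conditioning on all directions but one, it suffices to show that $\E\{(\eta_k-\eta_j)/(\zeta+c)\}\ge0$ for every $c\ge0$. Extend $\eta_j$, $\eta_k$ and $\zeta$ to homogeneous functions of $u\in\mathbb R^2$, and let $\chi(z)=z^3/(z+c)$, which is increasing on $(0,\infty)$. In polar coordinates,
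\begin{align}\label{eqn_polar}
\E\frac{\eta_k-\eta_j}{\zeta+c}=\frac1\pi\int_{\zeta(u)\le1}\frac{\eta_k(u)-\eta_j(u)}{\zeta(u)}\,\chi\Big(\frac{\zeta(u)}{|u|}\Big)\,du.
\end{align}
Define $u'$ by $e_j^Tu'=e_k^Tu$ and $e_k^Tu'=e_j^Tu$. This linear involution preserves area and $\zeta$, and it exchanges $\eta_j$ with $\eta_k$. The vector $(e_j^Tu)e_k-(e_k^Tu)e_j$ has length $|\det A|\,|u|$. Expanding its square for $u$ and for $u'$ gives
\begin{align}\notag
(\det A)^2\left(|u'|^2-|u|^2\right)=(\ell_k^2-\ell_j^2)\left\{\eta_k(u)^2-\eta_j(u)^2\right\}.
\end{align}
Thus $\eta_k(u)>\eta_j(u)$ implies $|u|\le|u'|$. The values of the integrand in (\ref{eqn_polar}) at $u$ and $u'$ therefore have a nonnegative sum, and the claim follows.

Consequently, the largest entry of $s(p)$ always belongs to a longest edge, and the smallest to a shortest edge. For probability vectors with three entries, $a\prec b$ is equivalent to $\max a\le\max b$ and $\min a\ge\min b$. Hence (\ref{eqn_reverse}) follows from the first statement. \qed

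\section{Proof of Theorem~\ref{thm_range}}\label{app_range}

The normalized radii satisfy $(1,0,\dots,0)\succ p\succ(1/n,\dots,1/n)$, and all entries of $p$ are positive. Theorem~\ref{thm_major} therefore gives (\ref{eqn_low}) and (\ref{eqn_high}). Equality with $f_n$ holds exactly when $T_1=\dots=T_n$ almost surely, that is, when $T$ is constant.

Next take $T=e^{cV}$, with $V$ standard exponential and $c\ge0$. By bounded convergence, $\E g_n$ is continuous in $c$, equals $f_n$ at $c=0$, and tends to $f_1$ as $c\to\infty$. This proves the second statement.

For the third statement, we first locate the minimum of $\zeta$. Between consecutive zeros of $\eta_1\eta_2\eta_3$, it is a positive sinusoid in the angle of $U$, hence strictly concave. At a zero of $\eta_j$ it equals the altitude $|\det A|/\ell_j$. So $\zeta$ is minimized exactly when $U$ is orthogonal to a longest edge. Since also $\zeta=\max_j\eta_j$, we have
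\begin{align}\label{eqn_zeta}
\min\zeta=\sigma\sqrt{1-\rho^2}/\ell_*,\qquad\max\zeta=\ell_*.
\end{align}

Fix $\sigma\in(1/2,2)$ with $\sigma\ne1$. The continuous function $f_1-f_\infty$ is positive at $\rho=\min(\sigma,1/\sigma)/2$ and negative at $\rho=\max(\sigma,1/\sigma)/2<1$. It therefore vanishes at some $\rho_0$ strictly between these values. At $\rho_0$, put $\delta=\xi-f_\infty\zeta$ and $a(z)=\E(\delta e^{-z\zeta})$. Then $a$ is continuous and integrable on $(0,\infty)$, and
\begin{align}\notag
f_n-f_\infty=n\,\E\frac{\delta_1}{\zeta_1+\dots+\zeta_n}=n\int_0^\infty a(z)\,\big(\E e^{-z\zeta}\big)^{n-1}dz.
\end{align}
Suppose that this vanished for all $n\ge1$. The image of $a(z)\,dz$ under the strictly decreasing map $z\mapsto\E e^{-z\zeta}$ would be a finite signed measure on $[0,1]$ with all moments zero. This would force $a\equiv0$.

But at $\rho_0$ the unique longest edge is $e_1$ or $e_2$. At each minimizer of $\zeta$ we thus have $\eta_3=\zeta$, so $\xi=0$ and $\delta<0$. By continuity of $\delta$ and $\zeta$, it follows that $a(z)<0$ for large $z$, a contradiction. Hence $f_n\ne f_1=f_\infty$ at $\rho_0$ for some $n$. By continuity in $\rho$, this $f_n$ stays outside the interval with endpoints $f_1$ and $f_\infty$ in a neighborhood of $\rho_0$. \qed

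\section{Proof of Theorem~\ref{thm_tail}}

For $j=3$, the function $\delta$ in (\ref{eqn_delta}) is $f_\infty\zeta-\xi$. Lemma~\ref{lem_ratio}, applied to $\delta$ or $-\delta$, then has $\kappa=K$ and $B(p)=|G(p)-f_\infty|$. The sign of $G(p)-f_\infty$ does not depend on $p$, so $b_n=\E B(p)$, where $p$ is the vector of normalized radii. Now (\ref{eqn_order}) follows from (\ref{eqn_B}) and (\ref{eqn_zeta}).

For the comparisons we use an observation from~\cite{MOP67}. Suppose that $t_1\ge\dots\ge t_n>0$, and that the ratios $\tilde t_i/t_i$ are nonnegative, not all zero, and nonincreasing in $i$. Then
\begin{align}\label{eqn_star}
\tilde t\Big/\sum_i\tilde t_i\ \succ\ t\Big/\sum_it_i.
\end{align}
Indeed, both vectors are in decreasing order, and their difference sums to zero and changes sign at most once, from positive to negative.

Let $V_{(1)}>\dots>V_{(n)}$ be an ordered standard exponential sample. If $\tilde Q/Q$ is nondecreasing, then (\ref{eqn_star}) applies to $t_i=Q(V_{(i)})$ and $\tilde t_i=\tilde Q(V_{(i)})$. Since $B$ is strictly Schur-convex, replacing $Q$ by $\tilde Q$ cannot decrease $b_n$. It strictly increases $b_n$ if $n\ge2$ and $\tilde Q/Q$ is strictly increasing.

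In the Gaussian case, $\log T$ has the log-concave density $\exp(2z-e^{2z}/2)$. A scale mixture adds an independent variable to $\log T$. Adding an independent variable to one with a log-concave density cannot decrease the distance between any two quantiles~\cite[Theorem 3.B.7]{SS07}. This says that $\log\tilde Q-\log Q$ is nondecreasing, which completes the second statement.

To compare $n$ with $n+1$, let $M$ be an independent exponential variable with rate $n+1$. By the memoryless property, $(V_{(1)}+M,\dots,V_{(n)}+M,M)$ is an ordered standard exponential sample of size $n+1$. Put
\begin{align}\notag
t&=\big(Q(V_{(1)}+M),\dots,Q(V_{(n)}+M),\,Q(M)\big),\\
\tilde t&=\big(Q(V_{(1)}),\dots,Q(V_{(n)}),\,0\big).\notag
\end{align}
If $\log Q$ is concave, then $Q(v)/Q(v+M)$ is nondecreasing in $v$, so (\ref{eqn_star}) applies. The two normalized vectors are not permutations of each other, since only one has a zero entry. Appending a zero weight does not change $B$. Hence $b_n>b_{n+1}$.

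For the $t$-distribution, $\P(T>z)=(1+z^2/\nu)^{-\nu/2}$, so
\begin{align}\notag
Q(v)=\sqrt{\nu(e^{2v/\nu}-1)},\qquad(\log Q)'(v)=\Big(\int_0^{2v}e^{-z/\nu}\,dz\Big)^{-1}.
\end{align}
The second formula also covers the Gaussian case $\nu=\infty$. It is strictly decreasing in both $v$ and $\nu$, which gives the two monotonicity claims.

Finally, let $\nu<1$ and $\varphi(z)=\E e^{-zT\zeta}$. Writing the reciprocal of the denominator of $g_n$ as a Laplace integral gives
\begin{align}\notag
\E g_n=\int_0^\infty\frac{\E(T\xi e^{-zT\zeta})}{\E(T\zeta e^{-zT\zeta})}\ d\{1-\varphi(z)^n\}.
\end{align}
The integrand lies in $[0,1]$, and the integrating probability measure concentrates at $0$ as $n\to\infty$. The density of $T$ at $u$ is asymptotic to $cu^{-\nu-1}$ as $u\to\infty$, for some $c>0$. Hence $\E(Te^{-zT})\sim c\,\Gamma(1-\nu)z^{\nu-1}$ as $z\to0$. Since $\zeta$ is bounded away from $0$ and $\infty$, the integrand tends to $\E(\xi\zeta^{\nu-1})/\E\zeta^\nu$ as $z\to0$. This proves (\ref{eqn_limit}). \qed

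\section{Proof of Theorem~\ref{thm_rho}}

Here $\rho=\cos2\alpha$ with $0<\alpha\le\pi/4$. By rotation invariance we may take $a_1=(\cos\alpha,\sin\alpha)^T$ and $a_2=(\cos\alpha,-\sin\alpha)^T$. For $U=(\cos\theta,\sin\theta)^T$, let
\begin{align}\notag
w=\frac{\eta_1+\eta_2}{2}=\max\big(\cos\alpha\,|\cos\theta|,\ \sin\alpha\,|\sin\theta|\big),\qquad\delta=|\sin\theta|-w.
\end{align}
Then $w$ is a norm of $U$, $\E\delta=0$, and
\begin{align}\notag
d_n-\sin\alpha=\sin\alpha\cdot\frac{\sum_iT_i\delta_i}{\sum_iT_iw_i}.
\end{align}

We check the hypothesis of Lemma~\ref{lem_ratio}. By symmetry, $\theta$ may be taken uniform on $[0,\pi/2]$. The range of $w$ has endpoints $w_-=\sin\alpha\cos\alpha$ and $w_+=\cos\alpha$. For $w_-\le v<w_+$, the event $w>v$ consists of the intervals $[0,\theta_1)$ and $(\pi/2-\theta_2,\pi/2]$, where $\cos\theta_1=v/\cos\alpha$ and $\cos\theta_2=\min(1,v/\sin\alpha)$. Integrating $-\delta$ over these intervals gives
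\begin{align}\notag
F(v)=\frac{2\sin\theta_1}{\pi}\left\{\cos\alpha-\tan\frac{\theta_1}{2}-(1-\sin\alpha)\frac{\sin\theta_2}{\sin\theta_1}\right\}.
\end{align}
As $v$ increases, $\theta_1$ strictly decreases. The ratio
\begin{align}\notag
\frac{\sin^2\theta_2}{\sin^2\theta_1}=\frac{(1-v^2/\sin^2\alpha)_+}{1-v^2/\cos^2\alpha}
\end{align}
does not increase, because $\sin\alpha\le\cos\alpha$. So the expression in braces is strictly increasing in $v$. It vanishes at $v=w_-$, since $F(w_-)=0$. Hence $F>0$ on $(w_-,w_+)$.

Lemma~\ref{lem_ratio} now gives the strict Schur-convexity, and also $\E(d_n\mid T_1,\dots,T_n)>\sin\alpha$. By Jensen's inequality,
\begin{align}\notag
\E\hat\rho_g\le1-2(\E d_n)^2<1-2\sin^2\alpha=\rho.
\end{align}
\qed

\end{document}
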